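\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ii}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sZ}{\mathcal{Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf The smoothness threshold for residual empirical processes of locally stationary autoregressions}\\[2ex]
Claude. Autonomous unpublished manuscript
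\end{center}

\begin{abstract}
We determine when the innovation distribution function of a nonparametric, locally stationary autoregression can be estimated at the rate $n^{-1/2}$. Let the autoregression function be $\alpha$-H\"older in its $d$ arguments and let the innovation density be $\beta$-H\"older. The critical value of $\alpha$ is $d$ for $\beta\le\frac12$, $d/(2\beta)$ for $\frac12\le\beta\le2$, and $d/4$ for $\beta\ge2$. Above it, we construct estimators that are asymptotically equivalent to the empirical distribution function of the centered true innovations. Below it, every estimator is slower by a power of $n$. For $\alpha>d$, the density need not even be continuous. We also find the exponent of the minimax rate whenever $\alpha>d/4$ or $\beta\le1$. The same results hold for time-homogeneous autoregression and for regression with independent covariates.
\end{abstract}

\section{Introduction}

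Goodness-of-fit tests, prediction intervals and bootstrap methods for time series often rest on the empirical distribution function (EDF) of residuals. This is a main reason to develop empirical process theory for classes of nonsmooth functions. Phandoidaen and Richter \cite{PR1,PR2} develop such a theory for locally stationary processes. In \cite[Example 1]{PR2} they propose to apply it to the residuals of the model
\[
X_i=m(X_{i-1},\tfrac in)+\sigma(X_{i-1},\tfrac in)\eps_i,
\]
for which see also \cite{Vogt}, but they do not carry out the analysis. We take $\sigma$ to be constant and ask for which smoothness of $m$ and of the innovation density a limit theorem with rate $\sqrt n$ can hold, whatever estimator is used.

Sufficient conditions are known in stationary models. Akritas and Van Keilegom \cite{AVK} treat nonparametric regression with one covariate. Several covariates are considered in \cite{MSWa,NVK}, and nonparametric autoregression in \cite{MSWb}. These works place the estimate of $m$ in a class with a finite bracketing integral and then linearize the distribution function of the innovations. Both steps cost smoothness. To our knowledge it was not known, even for independent data, how much of it is necessary.

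We consider the model
\begin{equation}\label{model}
X_i=m(Z_i)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
where the $\eps_i$ are i.i.d.\ and centered, with distribution function $F$ and density $f$. The pairs $(Z_i,X_i)$ are observed. The regressors take values in $\sZ\subset\R^d$ and follow one of three designs:
\begin{itemize}
\item[(LS)] $Z_i=(X_{i-1},\dots,X_{i-p},\frac in)$ with $p=d-1\ge0$ and $\sZ=\R^p\times[0,1]$;
\item[(AR)] $Z_i=(X_{i-1},\dots,X_{i-p})$ with $p=d$ and $\sZ=\R^d$;
\item[(R)] the $Z_i$ are i.i.d.\ in $\sZ=[0,1]^d$ and independent of the $\eps_i$.
\end{itemize}
We put $X_i=0$ for $i\le0$. The example above is (LS) with $d=2$. Our benchmark is the EDF of the centered true innovations,
\[
F_n^\circ(x):=\frac1n\sum_{i=1}^n\Ii_{\{\eps_i-\bar\eps\le x\}},\qquad \bar\eps:=\frac1n\sum_{i=1}^n\eps_i .
\]
This paper makes three contributions.
\begin{itemize}
\item We find the curve in the smoothness parameters above which $F_n^\circ$ can be reproduced up to $o_p(n^{-1/2})$, and below which no estimator of $F$ has the rate $n^{-1/2}$.
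\item We show that no smoothness of $f$ is needed once $m$ has more than $d$ derivatives. Every irregularity of $f$ that could bias the residual EDF can be used to estimate $m$ more precisely, although its location and type are unknown.
\item We obtain the minimax exponent in a large part of the region below the curve.
\end{itemize}

Section \ref{sec_main} contains the main results and compares them with the literature. The estimators are constructed in Section \ref{sec_upper}, and the lower bounds are stated in Section \ref{sec_lower}. Section \ref{sec_concl} concludes. The proofs are given in the Appendix.

We use the following notation. For $s>0$, the H\"older norm $\|g\|_s$ is the maximum of the supremum norms of all derivatives of $g$ of order less than $s$ and of the H\"older constants, with exponent $s+1-\lceil s\rceil$, of the derivatives of order $\lceil s\rceil-1$. We put $\|g\|_0:=\|g\|_\infty$ and $\osc_Bg:=\sup_Bg-\inf_Bg$. For an interval $J$, $F(J)$ is its probability under $F$. The symbol $|\cdot|$ also denotes Lebesgue measure and cardinality. Let
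\[
\ell:=\lceil\log^2n\rceil .
\]
A quantity is \emph{negligible} if it is $O(n^{-K})$ for every $K$, and an event is negligible if its probability is. Constants $c,C>0$ may change from line to line but do not depend on $n$, $m$ or $F$. All asymptotic statements in Sections \ref{sec_upper} and \ref{sec_lower} and in their proofs are uniform over the model.

\section{A sharp threshold for the functional central limit theorem}\label{sec_main}

Fix $\alpha>0$, $\beta\ge0$ and $L\ge1$.

\begin{assum}\label{ass}
The function $m$ belongs to $\sM:=\{m:\sZ\to\R:\ \|m\|_\alpha\le L\}$. The distribution function $F$ belongs to the class $\sF$ defined by
\[
\|f\|_\beta\le L,\qquad \int xf(x)\,dx=0,\qquad \int e^{|x|/L}f(x)\,dx\le L,\qquad f(x)\ge L^{-1}e^{-|x|^L}.
\]
In design {\rm(R)}, the covariates have a density with values in $[L^{-1},L]$.
\end{assum}

For lower bounds we always assume that $L$ exceeds a constant $L_0(\beta)$, so that $\sF$ contains the small perturbations of the logistic distribution used below. Define
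\begin{equation}\label{threshold}
\alpha_*(\beta):=\begin{cases}d,&0\le\beta\le\frac12,\\ d/(2\beta),&\frac12\le\beta\le2,\\ d/4,&\beta\ge2.\end{cases}
\end{equation}
We call an exponent $r$ \emph{unattainable} if
\begin{equation}\label{unatt}
\liminf_{n\to\infty}\ \inf_{\hat F_n}\ \sup_{m\in\sM,\,F\in\sF}\IP\big(\|\hat F_n-F\|_\infty\ge n^{-r}\big)\ge\tfrac12,
\end{equation}
where the infimum runs over all estimators.

\begin{thm}\label{thm_main}
Consider model \eqref{model} under Assumption \ref{ass}, with any of the three designs.
\begin{enumerate}[(i)]
\item If $\alpha>\alpha_*(\beta)$, there are estimators $\hat F_n$ such that for every $\eta>0$,
\[
\sup_{m\in\sM,\,F\in\sF}\IP\big(\sqrt n\,\|\hat F_n-F_n^\circ\|_\infty>\eta\big)\to0 .
\]
In particular, $\|\hat F_n-F\|_\infty=O_p(n^{-1/2})$ uniformly over the model.
\item If $\alpha<\alpha_*(\beta)$, some exponent $r<\frac12$ is unattainable.
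\end{enumerate}
\end{thm}

\begin{cor}\label{cor_fclt}
Let $\alpha>\alpha_*(\beta)$ and let $f$ be uniformly continuous, which is automatic for $\beta>0$. Then $\sqrt n(\hat F_n-F)$ converges weakly in $\ell^\infty(\R)$ to a centered Gaussian process with covariances
\[
\Cov\big(\Ii_{\{\eps_1\le x\}}+f(x)\eps_1,\ \Ii_{\{\eps_1\le y\}}+f(y)\eps_1\big).
\]
\end{cor}

The next result describes the loss below the threshold.

\begin{thm}\label{thm_rates}
In the setting of Theorem \ref{thm_main}, suppose that $\alpha>d/4$ or $\beta\le1$. Put
\[
r_*:=\min\Big\{\frac12,\ \frac{\alpha(1+\beta)}{d+\alpha\min\{2,1+2\beta\}}\Big\}.
\]
There are estimators with $\|\hat F_n-F\|_\infty=O_p(n^{-r})$, uniformly over the model, for every $r<r_*$. Every $r>r_*$ is unattainable.
\end{thm}

\subsection{The three regimes}

We first explain \eqref{threshold} informally. Estimating $m$ at the usual rate $\delta=n^{-\alpha/(2\alpha+d)}$ blurs the residuals on the scale $\delta$. After centering and a correction for the variance of the blur, this changes $F$ by $\delta^{1+\beta}$ if $\beta\le 2$. The change is $o(n^{-1/2})$ exactly if $\alpha>d/(2\beta)$. The correction needs an estimate of $\E\eps_1^2$ with rate $n^{-1/2}$, which accounts for the value $d/4$.

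The value $d$ has a different origin. On a cube of side $u^{1/\alpha}$, the function $m$ is a polynomial up to an error of order $u$. The cube contains about $nu^{d/\alpha}$ design points. From these points alone, the probability of an interval of length $u$ is measured with standard error
\[
n^{-1/2}u^{(1-d/\alpha)/2}.
\]
If $\alpha>d$, this is $o(n^{-1/2})$ as $u\to0$. A feature of $F$ on the scale $u$ that matters at the level $n^{-1/2}$ is therefore visible in every cube, and it can be followed from cube to cube to locate $m$.

\subsection{Comparison with other results on residual empirical processes}

For design (R), M\"uller, Schick and Wefelmeyer \cite{MSWa} obtain the limit of Corollary \ref{cor_fclt} under $\alpha>3d/2$ and $\beta>d/(2\alpha)$. They need only polynomial moments and no lower bound on $f$. Within Assumption \ref{ass}, Theorem \ref{thm_main} shows that the first condition can be replaced by $\alpha>d/4$. The second one is sharp for $d/4<\alpha<d$ and can be dropped for $\alpha>d$.

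The route suggested in \cite{PR2} uses the indicators $\Ii_{\{\eps\le x+g(z)\}}$ with $g$ in a H\"older ball. Their $L^2$-bracketing entropy at accuracy $\eta$ has order $\eta^{-2d/\alpha}$, so a finite bracketing integral requires $\alpha>d$. In the example of \cite{PR2} this means more than two derivatives of $m$. For a smooth innovation density, the true threshold in that example is $\alpha=\frac12$.

Several ingredients have precedents. Martingale arguments for residual EDFs are classical \cite{KO}, and the bias of these EDFs in linear models of large dimension was studied in \cite{Mammen}. The value $d/4$ and the idea of hiding variance in a rough mean come from variance estimation \cite{WBCL,SGWH}. The middle branch of \eqref{threshold} has the same form as the threshold for smooth functionals in Gaussian shift models \cite{KZ}. Products of two independent pilot estimators are used in \cite{NR}, and minimum distance estimators over classes of sets in \cite{Yatracos}. For one-sided errors, \cite{DNS} shows that an irregularity of known type can make the estimation of $m$ irrelevant for the residual EDF. That random shifts hide Fourier phases is familiar from multi-reference alignment \cite{BNR}. The main new results here are Theorems \ref{thm_rough} and \ref{thm_low1}.

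\section{Residual empirical processes for smooth and nonsmooth densities}\label{sec_upper}

\subsection{Sample splitting}

Fix an integer $R\ge1$ and let $Q:=\sZ\cap[-R,R]^d$. Constants in this section may depend on $R$. We estimate $m$ from the pilot indices
\[
\sP:=\{\ell^2,2\ell^2,\dots\}\cap[1,n],\qquad n':=|\sP|\asymp n/\ell^2 .
\]
Let $\sP_1$ and $\sP_2$ consist of the odd and the even multiples of $\ell^2$ in $\sP$. Residuals are computed for the indices in
\[
I:=\{i\in\sV:Z_i\in Q\},\qquad \sV:=\{1\le i\le n:\operatorname{dist}(i,\sP)>\ell\}.
\]
Dyadic cubes are taken half-open, so that those of a given side length do not overlap.

\begin{lem}\label{lem_design}
\begin{enumerate}[(i)]
\item Up to a negligible error in total variation, the pairs $(Z_j,X_j)$, $j\in\sP$, and the family $(Z_i,X_i)_{i\in\sV}$ are mutually independent.
\item Let $\Sigma\subset Q$ be a union of dyadic cubes of side at least $8/n'$, with $n'|\Sigma|/\ell$ bounded away from zero. Outside a negligible event, each of $\sP_1,\sP_2$ has between $cn'|\Sigma|$ and $Cn'|\Sigma|$ design points in $\Sigma$.
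\item Let $h\ge n^{-C}$. Outside a negligible event, no cube of side $h$ contains more than $C(nh^d+\ell)$ of the points $Z_1,\dots,Z_n$. The expected number of pairs $j<i$ with $|Z_i-Z_j|_\infty\le h$ is at most $C(n^2h^d+1)$.
\item Outside a negligible event, $n-|I|\le\eta_Rn$, where $\eta_R\to0$ as $R\to\infty$.
\end{enumerate}
\end{lem}

We take $R$ so large that $\eta_R\le\frac12$. Write $\av_I$ for the average over $i\in I$, and put $\bar\eps_I:=\av_I\eps_i$ and
\[
W_I(x):=\av_I\big(\Ii_{\{\eps_i\le x\}}-F(x)\big),\qquad \Lambda_I(x):=F(x+\bar\eps_I)+W_I(x).
\]
For $g:Q\to\R$, let $\hat F_g$ be the EDF of the residuals $X_i-g(Z_i)$, $i\in I$, after subtraction of their mean.

\begin{lem}\label{lem_exp}
\begin{enumerate}[(i)]
\item Let $g$ be nonrandom, $\Delta:=g-m$ and $\max\{\osc_Q\Delta,\ell n^{-1/2}\}\le\delta\le C$. Let $\mu$ be the empirical distribution of $\Delta(Z_i)-\av_I\Delta(Z_i)$, $i\in I$. With probability tending to one, uniformly in $g$ and $\delta$,
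\[
\sup_{x\in\R,\,|t|\le\delta}\Big|\hat F_g(x+t)-W_I(x)-\int F(x+t+\bar\eps_I+y)\,\mu(dy)\Big|\le C\ell\sqrt{\delta/n}.
\]
\item We have $\|\Lambda_I-F\|_\infty=O_p(n^{-1/2})$. With $C$ independent of $R$,
\[
\limsup_{n\to\infty}\ \sup_{m,F}\ \E\min\big\{1,\sqrt n\|\Lambda_I-F_n^\circ\|_\infty\big\}\le C\sqrt{\eta_R}.
\]
\end{enumerate}
\end{lem}

It remains to remove the effect of $\mu$. We do this in two ways.

\subsection{Smooth densities}

Let $\hat m$ be the least squares fit to the pilot sample by a polynomial of degree less than $\alpha$ on each dyadic cube of side $h\asymp n^{-1/(2\alpha+d)}$ in $Q$. Put $\delta_n:=\ell^2n^{-\alpha/(2\alpha+d)}$.

If $\beta\le1$, let $\hat v:=0$. If $\beta>1$ and $\alpha>d/4$, choose $\kappa\in(0,1)$ with $2\alpha(1-\kappa)/d>\frac12$. Let $\hat m_1,\hat m_2$ be the analogous fits on cubes of side $h'\asymp n^{-(1-\kappa)/d}$, computed from $\sP_1$ and $\sP_2$. With $\hat\eps_i:=X_i-\hat m(Z_i)$, let $\hat v$ be the point of $[0,\delta_n^2]$ closest to
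\[
\hat v_0:=\av_I(\hat\eps_i-\av_I\hat\eps_i)^2-\av_I\big[(X_i-\hat m_1(Z_i))(X_i-\hat m_2(Z_i))\big].
\]
The first estimator is
\[
\hat F^{(1)}(x):=\hat F_{\hat m}(x)-\frac{\hat v}{2\delta_n^2}\big\{\hat F_{\hat m}(x+\delta_n)-2\hat F_{\hat m}(x)+\hat F_{\hat m}(x-\delta_n)\big\}.
\]

\begin{thm}\label{thm_smooth}
If $\beta\le1$ or $\alpha>d/4$, then $\|\hat F^{(1)}-\Lambda_I\|_\infty=O_p(\delta_n^{1+\min\{\beta,2\}})+o_p(n^{-1/2})$.
\end{thm}

\subsection{Nonsmooth densities}

Let $\beta\le\frac12$ and define $h_*$ by $n'h_*^{d+\alpha}=\ell$. Let $\Pi$ be the set of polynomials of degree less than $\alpha$ whose coefficients are bounded by a constant. We choose this constant so that $\Pi$ contains all Taylor polynomials of members of $\sM$ at points of $Q$. For a cube $B$, write $\av_B$ for the average over those $j\in\sP$ with $Z_j\in B$; an empty average is zero.

We call $(g,G)\in\sM\times\sF$ \emph{admissible} if
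\begin{equation}\label{admissible}
\Big|\av_B\Big[\Ii_{\{X_j-q(Z_j)\in J\}}-G\big(J+q(Z_j)-g(Z_j)\big)\Big]\Big|\le2\ell\sqrt{\frac{|J|+h^\alpha}{n'h^d}}
\end{equation}
for all dyadic cubes $B\subset Q$ of side $h\in[h_*,1]$, all $q\in\Pi$ with rational coefficients and all intervals $J$ with rational endpoints. Fix a sequence that is dense in $\sM\times\sF$ for the supremum norms on $Q$ and $\R$. Let $(\tilde m,\tilde G)$ be its first admissible member, or its first member if none is admissible. The second estimator is the ordinary residual EDF
\[
\hat F^{(2)}:=\hat F_{\tilde m}.
\]
The precision of $\tilde m$ depends on the unknown $F$. The next theorem shows that $F$ is always almost linear on the scale of the remaining error. Put
\[
\omega_F(D):=\sup_{|J|\le D,\ |t|\le D}|F(J+t)-F(J)|,\qquad \tau(u):=\ell\sqrt{u^{1-d/\alpha}/n'} .
\]

\begin{thm}\label{thm_rough}
Let $\beta\le\frac12$, $\vartheta\in(0,1)$ and $D:=\osc_Q(\tilde m-m)$. Outside a negligible event, either $D=0$ or
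\[
cD^2\le\omega_F(D)\le C_\vartheta\sup_{0<u\le D}(D/u)^\vartheta\min\{u^{1+\beta},\tau(u)\}.
\]
\end{thm}

\begin{cor}\label{cor_rough}
Let $\beta\le\frac12$. If $\alpha>d$, then $\|\hat F^{(2)}-\Lambda_I\|_\infty=o_p(n^{-1/2})$. If $\alpha\le d$, then $\|\hat F^{(2)}-\Lambda_I\|_\infty=O_p(n^{-r})$ for every $r<r_*$.
\end{cor}

\section{Lower bounds}\label{sec_lower}

For the first bound we add a short wave packet to the logistic density and let $m$ fluctuate randomly by many wavelengths. The data may reveal that the packet is present, but they do not reveal its sign.

\begin{thm}\label{thm_low1}
For all $\alpha>0$ and $\beta\ge0$, every exponent
\[
r>\frac{\alpha(1+\beta)}{d+\alpha\min\{2,1+2\beta\}}
\]
is unattainable.
\end{thm}

The second bound adapts the construction of \cite{WBCL,SGWH} to designs that depend on past observations.

\begin{thm}\label{thm_low2}
For $\alpha<d/4$ and all $\beta\ge0$, every $r>\max\{\frac13,\frac{4\alpha}{4\alpha+d}\}$ is unattainable.
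\end{thm}

\section{Conclusion}\label{sec_concl}

We have located the boundary for $\sqrt n$-consistent estimation of the innovation distribution in locally stationary autoregression, time-homogeneous autoregression and regression. It is the same in all three models. The condition $\alpha>d$, which bracketing methods require, marks the point from which the regularity of the innovation density no longer matters. For smooth densities, a quarter of this smoothness is enough.

Some questions remain. On the critical curve we do not decide whether the exact rate $n^{-1/2}$ is possible, and for $\alpha\le d/4$, $\beta>1$ we do not determine the minimax exponent. Our estimators use the values of $\alpha$, $\beta$ and $L$, and we give no efficient algorithm for $\tilde m$. An unknown volatility function is not covered.

\section{Appendix}

Throughout, $n$ is large. Martingales refer to the filtration $\sigma(Z_1,\dots,Z_{i+1},\eps_1,\dots,\eps_i)$, for which $Z_i$ and $\Ii_{\{i\in I\}}$ are predictable. We use Freedman's inequality \cite{Freedman} in the following form. If a martingale $M$ starts at zero, has increments bounded by $b$ and has predictable variation $\langle M\rangle$, then
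\begin{equation}\label{freedman}
\IP\big(|M_n|>\sqrt{\ell v}+\ell b,\ \langle M\rangle_n\le v\big)\le2e^{-\ell/2}.
\end{equation}
The right-hand side stays negligible after a union over polynomially many events. Note also that $\max_i|\eps_i|\le\ell$ outside a negligible event.

\subsection{Proofs of Section \ref{sec_main}}

\begin{proof}[Proof of Theorem \ref{thm_main}]
(i) If $\beta\le\frac12$, we use $\hat F^{(2)}$ and Corollary \ref{cor_rough}. If $\beta>\frac12$, then $2\alpha\min\{\beta,2\}>d$. This gives $\alpha>d/4$ and $\delta_n^{1+\min\{\beta,2\}}=o(n^{-1/2})$, and we use $\hat F^{(1)}$ and Theorem \ref{thm_smooth}. In both cases the estimator equals $\Lambda_I+o_p(n^{-1/2})$ for each fixed large $R$. By Lemma \ref{lem_exp}(ii), the assertion holds if $R=R_n$ tends to infinity slowly enough.

(ii) The bound in Theorem \ref{thm_low1} is less than $\frac12$ if $\beta\le\frac12$ and $\alpha<d$, or if $\beta\ge\frac12$ and $\alpha<d/(2\beta)$. The bound in Theorem \ref{thm_low2} is less than $\frac12$ if $\alpha<d/4$.
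\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_fclt}]
Asymptotic equicontinuity of the i.i.d.\ empirical process and uniform continuity of $f$ give
\[
F_n^\circ(x)=\frac1n\sum_{i=1}^n\big\{\Ii_{\{\eps_i\le x\}}+f(x)\eps_i\big\}+o_p(n^{-1/2})
\]
uniformly in $x$. Now apply Donsker's theorem and Theorem \ref{thm_main}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rates}]
The upper bound follows from Lemma \ref{lem_exp}(ii), combined with Corollary \ref{cor_rough} for $\beta\le\frac12$ and with Theorem \ref{thm_smooth} for $\beta>\frac12$. In view of Theorem \ref{thm_low1}, it remains to see that each $r>\frac12$ is unattainable. Take $m=0$ and compare the logistic density $f_0$ with $f_0(1+n^{-r'}\chi)$. Here $\frac12<r'<r$, and $\chi\ne0$ is smooth, even and compactly supported with $\int f_0\chi=0$. The distribution functions differ by at least $cn^{-r'}$, while the Kullback--Leibler divergence of the samples is $O(n^{1-2r'})$.
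\end{proof}

\subsection{Proofs of Section \ref{sec_upper}}

\begin{proof}[Proof of Lemma \ref{lem_design}]
In design (R), and in (LS) with $p=0$, the observations are independent and the claims follow directly from Chernoff's bounds. Otherwise we use $|m|\le L$ and the bounds on $f$. They imply that, given $X_1,\dots,X_i$, the vector $(X_{i+1},\dots,X_{i+p})$ has a density which is at most $L^p$, and at least $c$ on $[-R,R]^p$.

(i) The lower bound is Doeblin's condition. Hence the $\phi$-mixing coefficients of $(X_i)$ are at most $Ce^{-ck}$ at lag $k$. The pilot pairs and the stretches of $\sV$ involve blocks of observations at distance at least $\ell-p$ from each other. Their joint law is therefore within $Cne^{-c\ell}$ of the product of the block laws. The same holds for the stretches of $\sV$ alone.

(ii) The two density bounds show that the expected counts have order $n'|\Sigma|$. In (LS) we also use that the rescaled times in $\sP_1$ and $\sP_2$ have spacing at most $2/n'$. Apply (i) and Chernoff's bounds.

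(iii) Split the indices into residue classes modulo $p+1$. Within a class, each index $i>p$ falls into a given cube with conditional probability at most $(Lh)^p$. In (LS), at most $nh+1$ indices can do so. Apply \eqref{freedman} to the polynomially many grid cubes that meet $[-n,n]^d$. For $j<i$ and $i>p$, successive conditioning gives
\[
\IP\big(|X_{i-k}-X_{j-k}|\le h\text{ for }k=1,\dots,p\big)\le(2Lh)^p.
\]
In (LS), only pairs with $i-j\le nh$ contribute. This proves the bound on the number of pairs.

(iv) We have $n-|\sV|=O(n/\ell)$, and $|X_i|>R$ implies $|\eps_i|>R-L$. Apply Hoeffding's inequality to the latter events.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_exp}]
(i) Adding a constant to $g$ changes neither $\hat F_g$ nor $\mu$, so we may assume $|\Delta|\le\delta$. For $|x'-x|\le4\delta$, the sum
\[
\sum_{i\in I}\Big[\Ii_{\{\eps_i\le x'+\Delta(Z_i)\}}-F(x'+\Delta(Z_i))-\Ii_{\{\eps_i\le x\}}+F(x)\Big]
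\]
is a martingale with bounded increments and predictable variation at most $Cn\delta$. By \eqref{freedman}, it is at most $C\ell\sqrt{n\delta}$ in modulus for all such $x,x'\in n^{-1}\Z\cap[-n,n]$, outside a negligible event. Monotonicity, the Lipschitz continuity of $F$ and the tail bound extend this to all real $x,x'$ with $|x'-x|\le3\delta$. Since $\E(\sum_{i\in I}\eps_i)^2\le Cn$, we have $|\bar\eps_I|\le\delta$ with probability tending to one. Now take $x'=x+t+\bar\eps_I-\av_I\Delta(Z_i)$ and divide by $|I|\ge n/2$.

(ii) Since $I$ is predictable, the innovations with $i\notin I$ are the first $n-|I|$ terms of an i.i.d.\ sequence $(\eps_k')$ with distribution $F$. The inequalities of Doob and of Dvoretzky, Kiefer and Wolfowitz give
\[
\E\max_{k\le\eta_Rn}\Big(\Big\|\sum_{j\le k}(\Ii_{\{\eps_j'\le\cdot\}}-F)\Big\|_\infty+\Big|\sum_{j\le k}\eps_j'\Big|\Big)\le C\sqrt{\eta_Rn}.
\]
The corresponding expectation for the sums over all $n$ innovations is at most $C\sqrt n$. Let $\Lambda$ be defined as $\Lambda_I$, with $I$ replaced by $\{1,\dots,n\}$. Since $F$ is Lipschitz, $\|\Lambda-F\|_\infty=O_p(n^{-1/2})$. For the same reason, $\sqrt n\|\Lambda_I-\Lambda\|_\infty$ has expectation at most $C\sqrt{\eta_R}$ on the event in Lemma \ref{lem_design}(iv). Finally, the proof of (i) with $\Delta=0$ and all indices gives $\|F_n^\circ-\Lambda\|_\infty=o_p(n^{-1/2})$.
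\end{proof}

The remaining assertions of Section \ref{sec_upper} involve only the observations indexed by $\sP\cup\sV$. We therefore assume from now on that the independence in Lemma \ref{lem_design}(i) is exact. The pilot innovations are then i.i.d.\ and independent of the pilot design, and Lemma \ref{lem_exp}(i) applies conditionally on the pilot sample.

\begin{proof}[Proof of Theorem \ref{thm_smooth}]
Consider one of the three fits, with cubes of side $h$, and put $k:=n'h^d$. A polynomial $q$ of degree less than $\alpha$ is at least half its maximum in modulus on a dyadic subcube of side $ch$. Lemma \ref{lem_design}(ii) therefore gives $\sum_{Z_j\in B}q(Z_j)^2\ge ck\sup_Bq^2$ on each cube $B$, where the sum has at most $Ck$ terms. So the fit is a linear smoother that reproduces polynomials and has weights bounded by $C/k$. Given the design, its bias is at most $Ch^\alpha$ and its variance at most $C/k$. By Bernstein's inequality for the coefficients, its uniform error is at most $C(h^\alpha+\sqrt{\ell/k})$ outside a negligible event. In particular, $\Delta:=\hat m-m$ satisfies $|\Delta|\le\delta_n/2$, and $\Delta_a:=\hat m_a-m$ tends to zero uniformly for $a=1,2$.

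Let $\mu$ be as in Lemma \ref{lem_exp} with $g=\hat m$, and let $v\le\delta_n^2$ be its variance. For $\beta>1$ we claim that
\begin{equation}\label{vhat}
\hat v-v=o_p(n^{-1/2}).
\end{equation}
Expanding the definition gives
\[
\hat v_0-v=-\bar\eps_I^2+2\bar\eps_I\av_I\Delta(Z_i)+\av_I\big[\eps_i(\Delta_1+\Delta_2-2\Delta)(Z_i)\big]-\av_I\big[(\Delta_1\Delta_2)(Z_i)\big].
\]
Given the pilot sample, the third term is a normalized martingale whose weights tend to zero. Thus the first three terms are $o_p(n^{-1/2})$. For the last one, condition on the pilot design and on the observations in $\sV$. Then $\Delta_1$ and $\Delta_2$ are independent, and so are their restrictions to different cubes. By Lemma \ref{lem_design}(iii), each cube contains at most $Cn^\kappa$ points $Z_i$ with $i\in I$. Hence $\sum_{i\in I}(\Delta_1\Delta_2)(Z_i)$ has conditional mean $O(nh'^{2\alpha})=o(\sqrt n)$ and conditional variance at most
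\[
Cn^{1+\kappa}\big(h'^{2\alpha}+\ell^2n^{-\kappa}\big)^2=o(n).
\]
Since $|\hat v-v|\le|\hat v_0-v|$, this proves \eqref{vhat}.

Lemma \ref{lem_exp}(i) now yields, uniformly in $x$,
\[
\hat F^{(1)}(x)=W_I(x)+\int F(x+\bar\eps_I+y)\,\lambda(dy)+o_p(n^{-1/2}).
\]
Here $\lambda$ is the convolution of $\mu$ with the signed three-point measure in the definition of $\hat F^{(1)}$. It is supported in $[-2\delta_n,2\delta_n]$ and has total variation at most $3$, mass $1$, mean $0$ and second moment $v-\hat v$. By Taylor's formula, the integral differs from $F(x+\bar\eps_I)$ by at most $C\delta_n^{1+\beta}$ if $\beta\le1$. If $\beta>1$, it differs by at most $C\delta_n^{1+\min\{\beta,2\}}+C|v-\hat v|$.
\end{proof}

The next lemma contains all the probability that is needed for Theorem \ref{thm_rough}.

\begin{lem}\label{lem_good}
Outside a negligible event, the following holds for all dyadic cubes $B\subset Q$ of side $h\in[h_*,1]$.
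\begin{enumerate}[(a)]
\item The pair $(m,F)$ satisfies \eqref{admissible}, for all $q$ and $J$, with $\ell$ in place of $2\ell$.
\item Let $q\in\Pi-\Pi$ and $S:=\osc_Bq\ge h^\alpha$. There is an interval $J_0$ of length $cS$ such that $\av_B\Ii_{\{q(Z_j)\in J\}}\ge ch^\alpha/S$ for all intervals $J\subset J_0$ of length $h^\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem_design}(ii), each $B$ contains $N_B\asymp n'h^d$ pilot points. Note that $N_Bh^\alpha\ge c\ell$, and that $n'h_*$ and $n'h_*^\alpha$ tend to infinity.

(a) Given the design, the summands are independent and centered, with variance at most $L|J|$. By \eqref{freedman}, their average is at most $C\{\ell(|J|+h^\alpha)/N_B\}^{1/2}$ in modulus. This holds simultaneously when the coefficients of $q$ and the endpoints of $J$ lie in $n^{-1}\Z\cap[-n,n]$. Monotonicity and the tail bound extend it to all $q$ and $J$ at a cost of $O(1/n)$.

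(b) Only $\alpha>1$ is relevant, since otherwise $q$ is constant. All norms on the polynomials of bounded degree modulo constants are equivalent. Hence $|\nabla q|\le CS/h$ on $B$, and on some subcube of side $ch$ one partial derivative is at least $cS/h$ in modulus. Integrate along the segments in this direction that pass close to the center of the subcube. This gives an interval $J_0$ of length $cS$ on which the image under $q$ of Lebesgue measure on $B$ has density at least $ch^d/S$.

Let $J\subset J_0$ have length $h^\alpha$. Round $q$ and the middle third of $J$ to the grid used in (a). Let $\Sigma$ be the union of those dyadic subcubes of $B$, with side a small multiple of $h^\alpha$, on which the rounded polynomial takes a value in the rounded interval. Since $|\nabla q|\le C$, we have $q(\Sigma)\subset J$. Moreover $|\Sigma|\ge ch^{d+\alpha}/S$, and $S\le C$ gives $n'|\Sigma|\ge c\ell$. Only polynomially many sets $\Sigma$ arise, so Lemma \ref{lem_design}(ii) applies to all of them at once.
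\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rough}]
We work on the event of Lemma \ref{lem_good}. By (a), every pair close enough to $(m,F)$ is admissible, so $(\tilde m,\tilde G)$ is admissible. Write $G:=\tilde G$ and $\Delta:=\tilde m-m$. Subtracting the inequalities for the two pairs gives
\begin{equation}\label{two}
\Big|\av_B\Big[F\big(J+(q-m)(Z_j)\big)-G\big(J+(q-\tilde m)(Z_j)\big)\Big]\Big|\le3\ell\sqrt{\frac{|J|+h^\alpha}{n'h^d}}.
\end{equation}
By continuity this holds for all $q\in\Pi$ and all bounded intervals $J$. We may assume $0<D\le4L$. For $u>0$ put
\[
\Omega(u):=\max_{H\in\{F,G\}}\sup\big\{|H(J+t)-H(J)|:\ |J|\le\min\{u,D\},\ |t|\le D\big\}.
\]
Then $\Omega(u)\le Lu$ and $\omega_F(D)\le\Omega(D)$. The expression $H(x+a+t)-H(x+a)-H(x+t)+H(x)$ is symmetric in $a$ and $t$. Splitting a shift into steps of length at most $u$, we obtain for $K\ge1$ and $H\in\{F,G\}$
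\begin{equation}\label{small}
|H(J+t)-H(J)|\le\lceil K\rceil\,\Omega(u)\qquad\text{if }|J|\le D,\ u\le D,\ |t|\le Ku .
\end{equation}

Let $\gamma$ be a small power of $\frac12$. Below, $c$ and $C$ do not depend on $\gamma$. We will prove that
\begin{equation}\label{rec}
\Omega(u)\le C_\gamma\min\{u^{1+\beta},\tau(u)\}+C\,\Omega(\gamma u)+C\gamma\,\Omega(u/\gamma),\qquad0<u\le D .
\end{equation}

\emph{Step 1: the bound with $u^{1+\beta}$.} If $u/\gamma>D$, the H\"older condition gives $\Omega(u)\le CuD^\beta\le C_\gamma u^{1+\beta}$. Otherwise, enclose an interval $J$ of length at most $u$ in an interval $J'$ of length $u/\gamma$. Then
\[
\Big|H(J+t)-\frac{|J|}{|J'|}H(J'+t)\Big|\le C_\gamma u^{1+\beta}\qquad\text{for all }t.
\]
Hence $\Omega(u)\le C_\gamma u^{1+\beta}+\gamma\Omega(u/\gamma)$ in both cases.

Let $h$ be the dyadic number with $h^\alpha\le\gamma u<(2h)^\alpha$. If $\gamma^2h<h_*$, then $n'u^{1+d/\alpha}\le C_\gamma\ell$. This gives $u^{1+\be�ta}\le C_\gamma\tau(u)$, and \eqref{rec} follows. We may therefore assume $\gamma^2h\ge h_*$, and it remains to prove \eqref{rec} with $\tau(u)$ in place of the minimum. Put
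\[
e:=C_\gamma\tau(u)+\Omega(\gamma u).
\]

\emph{Step 2: two convolution relations.} On a dyadic cube $B$ of side $h$, let $P$ and $\tilde P$ be the Taylor polynomials of $m$ and $\tilde m$ at its center. They approximate these functions within $C\gamma u$. So $q_B:=\tilde P-P$ approximates $\Delta$ within $C\gamma u$. Apply \eqref{two} with $q=P$ and with $q=\tilde P$, and remove the approximation errors by \eqref{small}. For every dyadic cube $B'\subset B$ of side at least $\gamma^2h$ and all $|J|\le u$, this gives
\begin{equation}\label{conv}
\big|F(J)-\av_{B'}G(J-q_B(Z_j))\big|+\big|G(J)-\av_{B'}F(J+q_B(Z_j))\big|\le Ce .
\end{equation}

\emph{Step 3: the case that $\osc_Bq_B\le u/\gamma$ for every $B$.} By equivalence of norms, $q_B$ then oscillates by at most $C\gamma u$ on each subcube of side $\gamma^2h$. Thus \eqref{conv} and \eqref{small} give
\[
|F(J)-G(J-\Delta(z))|\le Ce\qquad\text{for all }z\in Q,\ |J|\le u.
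\]
Since $Q$ is connected and compact, $\Delta(Q)$ is a closed interval of length $D$. For $|t|\le D$ we can therefore choose $z,z'$ with $\Delta(z)-\Delta(z')=t$. Both $F(J+t)$ and $F(J)$ are then within $Ce$ of $G(J-\Delta(z'))$. The roles of $F$ and $G$ can be exchanged, so $\Omega(u)\le Ce$.

\emph{Step 4: the case that $S:=\osc_Bq_B>u/\gamma$ for some $B$.} Let $J_0$ be the interval from Lemma \ref{lem_good}(b). Note that $S\le D+C\gamma u\le2D$ and $h^\alpha\le\gamma^2(u/\gamma)$. For small $\gamma$ we can thus choose an integer multiple $s$ of $h^\alpha$ with
\[
cu/\gamma\le s\le\min\{u/\gamma,\ |J_0|,\ D\}.
\]
Partition $\R$ into bins of length $h^\alpha$, one of which starts at the left endpoint of $J_0$. Take the empirical distribution of the values $q_B(Z_j)$, $Z_j\in B$, and spread each atom uniformly over its bin. By Lemma \ref{lem_good}(b), the resulting distribution $\nu$ has density at least $c/S$ on all bins contained in $J_0$. Hence
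\[
\nu=c_1\nu_1+(1-c_1)\nu_2,
\]
where $c_1>0$ does not depend on $\gamma$, $\nu_2$ is a probability measure and $\nu_1$ is a mixture of uniform distributions on intervals of length $s$. By \eqref{small}, the relations \eqref{conv} for $B'=B$ remain true with $\nu$ in place of the empirical distribution.

For an interval $J'$ of length $s$, $|J|\le u$ and $|t|\le D$, Fubini's theorem gives
\[
\Big|\frac1s\int_{J'}\big[G(J+t-y)-G(J-y)\big]dy\Big|=\Big|\frac1s\int_J\big[G(x+t-J')-G(x-J')\big]dx\Big|\le\frac us\,\Omega(s).
\]
The right-hand side is at most $C\gamma\Omega(u/\gamma)$. It follows that
\[
|F(J+t)-F(J)|\le Ce+C\gamma\,\Omega(u/\gamma)+(1-c_1)\Omega(u).
\]
The second relation in \eqref{conv} gives the same bound for $G$. Taking suprema and rearranging yields $\Omega(u)\le Ce+C\gamma\Omega(u/\gamma)$. This completes the proof of \eqref{rec}.

\emph{Step 5: conclusion.} The number $\Omega^*:=\sup_{u>0}u^{-\vartheta}\Omega(u)$ is finite, and the supremum may be restricted to $u\le D$. By \eqref{rec},
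\[
\Omega^*\le C_\gamma\sup_{0<u\le D}u^{-\vartheta}\min\{u^{1+\beta},\tau(u)\}+C(\gamma^\vartheta+\gamma^{1-\vartheta})\Omega^* .
\]
Choose $\gamma$ such that $C(\gamma^\vartheta+\gamma^{1-\vartheta})\le\frac12$. The upper bound now follows from $\omega_F(D)\le D^\vartheta\Omega^*$.

For the lower bound, Assumption \ref{ass} gives $F((0,D])\ge c_2D$ with a constant $c_2>0$. Among the next $K:=\lceil2/(c_2D)\rceil$ intervals of length $D$, one has probability at most $c_2D/2$. Hence $K\omega_F(D)\ge c_2D/2$, and so $\omega_F(D)\ge cD^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_rough}]
On any interval $[a,a+D]$, the difference $\varphi$ between $F$ and its linear interpolant satisfies $|\varphi|\le\omega_F(D)$. Indeed, suppose that $|\varphi|$ is maximal at $y$, and by symmetry that $y\le a+D/2$. Since $\varphi(a)=0$,
\[
|\varphi(y)|\le|\varphi(a)-2\varphi(y)+\varphi(2y-a)|\le\omega_F(D).
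\]
For $g=\tilde m$, the measure $\mu$ of Lemma \ref{lem_exp} is centered and supported in an interval of length $D$. Hence $|\int F(x+y)\mu(dy)-F(x)|\le2\omega_F(D)$ for all $x$. With probability tending to one, Lemma \ref{lem_exp}(i) then gives
\begin{equation}\label{final}
\|\hat F^{(2)}-\Lambda_I\|_\infty\le2\omega_F(D)+C\ell\sqrt{(D+\ell n^{-1/2})/n}.
\end{equation}

If $\alpha>d$, apply Theorem \ref{thm_rough} with $\vartheta=(1-d/\alpha)/2$. It gives
\[
cD^2\le\omega_F(D)\le C\ell^2n^{-1/2}D^\vartheta.
\]
Thus $D\le C\ell n^{-1/4}$, and both terms in \eqref{final} are $o(n^{-1/2})$.

If $\alpha\le d$, then $\tau$ is nonincreasing and meets $u^{1+\beta}$ at $u_*=(\ell^2/n')^{1/(1+2\beta+d/\alpha)}$. So $\omega_F(D)\le C_\vartheta u_*^{1+\beta-\vartheta}$ for every $\vartheta\in(0,1)$. Since $u_*^{1+\beta}=n^{-r_*+o(1)}$ and $r_*\le\frac12$, the claim follows from \eqref{final}.
\end{proof}

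\subsection{Proofs of Section \ref{sec_lower}}

To prove \eqref{unatt}, it suffices to find two members of $\sF$ at distance at least $2n^{-r}$, and for each a prior on $\sM$, such that the total variation distance of the two resulting laws of the data tends to zero.

Let $f_0(x)=e^{-x}/(1+e^{-x})^2$. All derivatives of $\log f_0$ of positive order are bounded, and $|f_0^{(k)}|\le C_kf_0$. Both proofs use functions
\begin{equation}\label{prior}
m_\theta(z):=\rho\sum_{a\in\Z^d}\theta_a\,\phi(z/h-a),\qquad|\theta_a|\le1,\qquad\rho=c_0h^\alpha,
\end{equation}
where $\phi\ge0$ is smooth and supported in $(-1,1)^d$. For a small constant $c_0$ and $h\le1$, all $m_\theta$ belong to $\sM$. On each cube of the grid $h\Z^d$, $m_\theta$ depends only on the $2^d$ coefficients at the corners of that cube.

We need the following cumulant bound \cite[Chapter 9]{FMN}. Let $Y_1,\dots,Y_N$ be bounded by $b$. Suppose that they are indexed by the vertices of a graph with degrees less than $K$, and that any two disjoint subfamilies with no edge between them are independent. Then the $j$-th cumulant of their sum satisfies
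\begin{equation}\label{cum}
\Big|\operatorname{cum}_j\Big(\sum_iY_i\Big)\Big|\le2^{j-1}j^{j-2}NK^{j-1}b^j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_low1}]
Choose $r_0>(d/\alpha+\min\{2,1+2\beta\})^{-1}$ and $\kappa>0$ with $r_0(1+\beta)+\kappa(2+\beta)<r$. Put
\[
\rho:=n^{-r_0},\qquad T:=n^\kappa/\rho,\qquad A:=n^{-\kappa}T^{-\beta}.
\]

\emph{Step 1: the hypotheses.} Let $w:\R\to[0,1]$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Define
\[
\psi(x):=A\,w(x/\rho)\cos(Tx),\qquad f_\pm:=f_0e^{\pm\psi}/c_\pm,
\]
where $c_\pm=1+o(1)$ are the normalizing constants. The densities $f_\pm$ are even and $\|\psi\|_\beta=O(n^{-\kappa})$, so $F_\pm\in\sF$.

Odd powers of the cosine have no constant Fourier term. Substituting $x=\rho y$ and integrating by parts repeatedly, with $T\rho=n^\kappa$, shows that $\int f_0(x-a)\psi(x)^jdx$ is negligible for each odd $j$, uniformly in $a$. Now expand $c_+-c_-=2\int f_0\sinh\psi$ to an arbitrary fixed order and use $|\psi|\le n^{-\kappa}$ for the remainder. It follows that $c_+-c_-$ is negligible. Both medians are zero, and hence
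\[
F_+\big(\tfrac\pi{2T}\big)-F_-\big(\tfrac\pi{2T}\big)\ge cA/T\ge2n^{-r}.
\]

In \eqref{prior}, choose $\phi$ with $\sum_a\phi(\cdot-a)=1$. Under both hypotheses, let the $\theta_a$ be i.i.d.\ with an infinitely differentiable density supported in $[-1,1]$. Write $\E_\theta$ for integration over $\theta$ with the data held fixed. For each grid cube $B$ put
\begin{align*}
U_B(\theta)&:=\sum_{i:Z_i\in B}\big\{\log f_0(X_i-m_\theta(Z_i))-\log f_0(X_i)\big\},\\
V_B(\theta)&:=\sum_{i:Z_i\in B}\psi(X_i-m_\theta(Z_i)),
\end{align*}
and let $U:=\sum_BU_B$, $V:=\sum_BV_B$. In each design, the likelihood of $(m,f)$ is proportional to $\prod_if(X_i-m(Z_i))$. The two mixture laws therefore satisfy
\begin{equation}\label{lr}
\frac{d\IP_+}{d\IP_-}=\Big(\frac{c_-}{c_+}\Big)^n\frac{\E_\theta e^{U+V}}{\E_\theta e^{U-V}},
\end{equation}
and the first factor tends to one.

\emph{Step 2: each cube carries little information.} We claim that for some $\kappa'>0$, the event
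\[
\mathcal E:=\Big\{\max_B\sup_\theta\big(|U_B(\theta)|+|V_B(\theta)|\big)\le n^{-\kappa'}\Big\}
\]
satisfies $\IP_+(\mathcal E)\to1$. Fix the true function $m_{\theta^0}$, a cube $B$ and a vector $\theta$. Both $m_{\theta^0}$ and $m_\theta$ are bounded by $\rho$.

A summand of $U_B$ is $O(\rho)$. Its conditional mean is $O(\rho^2)$, because $(\log f_0)'$ is odd and $f_+$ is even. A summand of $V_B$ is bounded by $A$ and has conditional second moment $O(A^2\rho)$. Its conditional mean has the form $\int\psi(x+a)f_+(x)dx$. This is $O(A^2\rho)$, since $\int\psi(x+a)f_0(x)dx$ is negligible and $e^\psi-1=O(A)$.

By Lemma \ref{lem_design}(iii), there are at most $k:=C(nh^d+\ell)$ summands. Outside a negligible event, \eqref{freedman} gives
\[
|U_B(\theta)|+|V_B(\theta)|\le C\big\{v+\sqrt{\ell v}+\ell(\rho+A)\big\},\qquad v:=k(\rho^2+A^2\rho).
\]
We have $h^d\asymp\rho^{d/\alpha}$ and $A\le\rho^\beta$. By the choice of $r_0$, the right-hand side is at most a negative power of $n$. Now take a union over the cubes that meet $[-n,n]^d$ and over a polynomially fine grid for the $2^d$ relevant coefficients. The functions $U_B,V_B$ have polynomially bounded Lipschitz constants in $\theta$, so the claim follows.

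\emph{Step 3: reduction to finitely many moments.} Fix data in $\mathcal E$. As functions of $\theta$, the variables $U_B\pm V_B$ satisfy the assumptions of \eqref{cum} with $N\le n$, $K=3^d$ and $b=n^{-\kappa'}$. Here two nonempty cubes are joined if they share a corner. Hence
\[
|\operatorname{cum}_j(U\pm V)|/j!\le n(Cn^{-\kappa'})^j .
\]
The cumulant series of $\log\E_\theta e^{z(U\pm V)}$ thus converges for $|z|<2$. By analytic continuation, it represents this function at $z=1$. For a fixed integer $M>1/\kappa'$,
\[
\log\E_\theta e^{U\pm V}=\sum_{j=1}^M\frac{\operatorname{cum}_j(U\pm V)}{j!}+o(1)
\]
uniformly on $\mathcal E$. These cumulants are fixed polynomials in the moments of $U\pm V$ up to order $M$, and $|U|+|V|\le Cn$. The moments of $U+V$ and $U-V$ differ only in the terms
\begin{equation}\label{odd}
\E_\theta[U^iV^j],\qquad i+j\le M,\quad j\text{ odd}.
\end{equation}
It therefore suffices to show that these terms are negligible.

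\emph{Step 4: the odd moments.} Expand \eqref{odd} into at most $n^M$ expectations of products of single summands. Such a product depends on at most $2^dM$ coefficients $\theta_a$. Writing the cosines as exponentials turns its expectation into a sum of $2^j$ integrals
\[
\int\exp\Big(\mathrm iT\sum_{l=1}^js_l\,m_\theta(Z_{i_l})\Big)H(\theta)\,d\theta,\qquad s_l\in\{-1,1\}.
\]
The function $H$ is the product of the prior density, the summands of $U$, the factors $w((X_{i_l}-m_\theta(Z_{i_l}))/\rho)$ and a constant of modulus at most one. It is supported in a fixed cube. Since $m_\theta/\rho$ is linear in $\theta$ with bounded coefficients, each derivative of $H$ is bounded uniformly in $n$ and in the data.

Because $\sum_a\phi(\cdot-a)=1$, the derivative of the phase in the direction $(1,\dots,1)$ is the constant $T\rho\sum_ls_l$. As $j$ is odd, its modulus is at least $n^\kappa$. Integrating by parts $K$ times in this direction bounds the integral by $C_Kn^{-\kappa K}$. So \eqref{odd} is negligible.

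We have shown that \eqref{lr} tends to one uniformly on $\mathcal E$. Since $\IP_+(\mathcal E)\to1$, the total variation distance of $\IP_+$ and $\IP_-$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_low2}]
Choose $r_0$ with $\max\{\frac13,\frac{4\alpha}{4\alpha+d}\}<r_0<r$ and put $\rho:=n^{-r_0/2}$. With $h$ as in \eqref{prior}, we then have
\begin{equation}\label{choice}
nh^d\to0,\qquad\ell n^2h^d\rho^4\to0,\qquad n\rho^6\to0 .
\end{equation}
Under $\IP_1$, let $m=0$ and let the innovation density be $f_1:=\frac12\{f_0(\cdot-\rho)+f_0(\cdot+\rho)\}$. Under $\IP_0$, let the density be $f_0$ and $m=m_\theta$. Here the $\theta_a$ are independent fair signs, and $\phi$ is chosen with $\sum_a\phi(\cdot-a)^2=1$. Since $F_1-F_0=\frac12\rho^2f_0'+O(\rho^3)$, we have $\|F_1-F_0\|_\infty\ge2n^{-r}$.

Under the prior, $m_\theta(z)$ has mean $0$ and second moment $\rho^2$ for every $z$. Let
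\[
K_i:=\#\{j<i:|Z_j-Z_i|_\infty\le2h\}.
\]
At most $2^d$ coefficients enter $m_\theta(Z_i)$. Changing them alters the likelihood $\prod_{j<i}f_0(X_j-m_\theta(Z_j))$ by a factor of at most $e^{C\rho K_i}$, whatever the other coefficients are. Their posterior distribution before $X_i$ is observed is therefore within $C\rho K_i$ of the prior in total variation. So the first two posterior moments of $m_\theta(Z_i)$ differ from $0$ and $\rho^2$ by at most $C\rho^2K_i$.

Let $g_i$ be the conditional density of $X_i$ under $\IP_0$, given $Z_i$ and the earlier observations. Taylor's formula gives
\[
|g_i-f_1|\le C(\rho^2K_i+\rho^3)f_0,\qquad g_i\ge cf_0 .
\]
We use the chain rule for the Kullback--Leibler divergence and bound each term by the $\chi^2$-divergence. With $\E_1$ denoting expectation under $\IP_1$, this yields
\[
\mathrm{KL}(\IP_1\,\|\,\IP_0)\le C\rho^4\sum_{i=1}^n\E_1K_i^2+Cn\rho^6 .
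\]
By Lemma \ref{lem_design}(iii), $\max_iK_i\le C\ell$ outside a negligible event, and $\sum_i\E_1K_i\le C(n^2h^d+1)$. The divergence thus tends to zero by \eqref{choice}, and Pinsker's inequality completes the proof.
\end{proof}

\end{document}
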